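\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Kf}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{The Exact Small-Memory Rate of\\ Multi-Access Coded Caching with\\
Many Users and $N\geq\frac52(L-1)$ Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cyclic multi-access coded caching with $N$ files, $K$ users and $K$
caches of size $M$, where a user reads $L\geq2$ consecutive caches. When users
far outnumber files, the known lower bounds reduce near $M=0$ to the cut-set
bound $N-(N+L-1)M$. We show that for $K\geq 3N+L-3$ this bound is not tight
unless $N$ divides $L-1$. Write $N=J(L-1)+t$ with $0\leq t<L-1$, and put
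$s=2^J(L-1+t)-(L-1)$ and $\lambda=N+N(L-1)/s$. For $K\geq Ns$, we prove that
every scheme, linear or not, has rate at least $N-\lambda M$. If also
$N\geq\frac52(L-1)$, this is the exact optimal rate for $M\leq1/K$. If
$N\geq L-1$ or $N$ divides $L-1$, the optimal saving in rate is asymptotic to
$\lambda M$ whenever $K\to\infty$ and $M\to0$. Thus, in this regime, the
benefit of reading several caches decays exponentially in $N/(L-1)$.
\end{abstract}

\section{Introduction}
Coded caching \cite{MaN} lets one broadcast serve users with different
requests, by exploiting what was stored before the requests were known. In the
multi-access coded caching (MACC) model of \cite{HKD}, the caches lie on a
cycle and each user reads $L$ consecutive ones. Most MACC schemes use uncoded
placement \cite{ReK,ReK2,CWLZC}. The most recent of these \cite{WWCC} is within
a factor of two of the best uncoded placement when $N\geq K$. For unrestricted
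placement, Namboodiri and Rajan \cite{NaR} proved a cut-set bound, strengthened
it by the sliding-window entropy inequality, and solved the network with
$K=N=3$ and $L=2$. An exact large-memory segment for $L=K-2$ was found in
\cite{VRJ}.

Coded placement is known to help when caches are small and there are at least
as many users as files. Here the cut-set bound reads
\begin{equation}\label{cutset}
R^*(M)\geq N-\min(K,N+L-1)\,M,
\end{equation}
and it has been tight in the cases solved so far. For $L=1$, Chen, Fan and
Letaief \cite{CFL} attained it on $M\leq1/K$ for every $K\geq N$. For
$N\leq K\leq N+L-1$, it is attained on $M\leq(N-K+L)/K$ \cite{NaR2}. To our
knowledge, the case $L\geq2$, $K>N+L-1$ has remained open. The scheme of
\cite{CLK} achieves $(M,R)=(\frac{K-1}{KL},N-1)$ when $L$ divides $K-1$. This
saves about $LM$, whereas \eqref{cutset} allows $(N+L-1)M$.

We show that the pattern of \cite{CFL,NaR2} does not continue. The cut-set
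bound counts the caches read by $N$ consecutive users with distinct requests.
The hardest demands are different: they repeat the files in a nested way, as in
$1,2,1,3,1,2,1$, and force distant groups of caches to supply the same
information.

\subsection{Contributions}
Throughout, $L\geq2$. The numbers $s$ and $\lambda$ are those of the abstract.
\begin{itemize}
\item For $K\geq Ns$, the bound $R^*(M)\geq N-\lambda M$ is proved for
arbitrary schemes (Theorem~\ref{nested}).
\item For $K\geq3N+L-3$, the cut-set bound \eqref{cutset} is shown to be loose
at every $M>0$ unless $N$ divides $L-1$ (Theorem~\ref{periodic}).
\item For $N\geq\frac52(L-1)$ and $K\geq Ns$, the optimal trade-off is
determined exactly on $0\leq M\leq1/K$ (Theorem~\ref{exact}).
\item For $N\geq L-1$, and for $N$ dividing $L-1$, a second scheme meets the
lower bound to first order in $M$ as $K$ grows, with no relation required
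between $M$ and $K$ (Theorem~\ref{uniform}, Corollary~\ref{slope}).
\end{itemize}

Several ingredients have precedents. For dedicated caches, Ghasemi and
Ramamoorthy \cite{GhR} built lower bounds on trees from files that are decoded
more than once, and Tian \cite{Tia} showed that demands with repetitions can be
essential in a converse. Our nested demands are vertex rankings of powers of a
path; see \cite{CKL}. The placement for Theorem~\ref{exact} is that of
\cite{CFL}, with a new delivery. Passing from local parity checks to short
generators is a standard idea for trellis codes \cite{FoT}. The use of linear
operators in Appendix~\ref{appB} is in the spirit of interference alignment
\cite{CaJ}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and
$(x)^+=\max(x,0)$. A set in a subscript denotes a tuple, as in $W_{[N]}$.
Put $w=L-1$. For an integer $n\geq0$, define
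\begin{equation}\label{ydef}
y(n)=2^{\lfloor n/w\rfloor}\bigl(w+(n\bmod w)\bigr)-w .
\end{equation}
The function $y$ is increasing and convex, with $y(n)=n$ for $n\leq w$ and
$y(n+w)=2y(n)+w$. In this notation,
\begin{equation}\label{lamdef}
s=y(N),\qquad \lambda=N\,\frac{s+w}{s}.
\end{equation}

\section{System Model}
A $(K,L,N)$ MACC network, with $2\leq L\leq K$, has a server holding
independent, uniformly distributed files $W_1,\dots,W_N$. Sizes and entropies
are measured in files, and the file length may be arbitrarily large. Cache $i$
stores a function $Z_i$ of the library, of size at most $M$. User $k$ reads the
caches $\mathcal L_k=[k:k+w]$. User and cache indices are taken modulo $K$.

After the caches are filled, a demand vector $\mathbf d\in[N]^K$ is announced.
The server broadcasts a function $X$ of the library, which depends on
$\mathbf d$ and has size at most $R$. Decoding requires
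\begin{equation}
H(W_{d_k}\mid X,Z_{\mathcal L_k})=0,\qquad k\in[K].
\end{equation}

\begin{defn}
$R^*(M)$ is the infimum of the rates $R$ for which some placement of size $M$
permits decoding under every demand vector.
\end{defn}
No linearity is assumed of the placement, the broadcast or the decoders.

\section{Preliminaries}
The first lemma follows by iterating the sliding-window inequality for each
value of $X$.

\begin{lem}[{\cite[Theorem 3]{JML}}]\label{window}
For random variables $X,Y_1,\dots,Y_N$, with indices modulo $N$, and
$0\leq n\leq N$,
\[
\frac1N\sum_{a=1}^{N}H(Y_{a+1},\dots,Y_{a+n}\mid X)
\geq\frac nN\,H(Y_{[N]}\mid X).
\]
\end{lem}

\begin{lem}[Rado \cite{Rad}]\label{rado}
Let $V_1,\dots,V_n$ be subspaces of a vector space. Linearly independent
vectors $v_i\in V_i$ exist if and only if $\dim\sum_{i\in S}V_i\geq|S|$ for
every $S\subseteq[n]$.
\end{lem}

For comparison, we recall the improved bound of \cite{NaR}.

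\begin{lem}[{\cite[Theorem 2]{NaR}}]\label{old}
Let $a\in[K]$, $l\in[\lceil N/a\rceil]$ and $p=\min(a+w,K)$. Then
\[
lR^*(M)\geq N-\Bigl(1-\frac pK\Bigr)(N-la)^+-(N-lK)^+-pM.
\]
\end{lem}

Suppose $K\geq N$. A bound in Lemma~\ref{old} equals $N$ at $M=0$ only if
$l=1$ and $p\geq\min(K,N+w)$. So the best of these bounds coincides with
\eqref{cutset} for all sufficiently small $M$.

\section{Main Results and Discussions}
We begin with a small network that shows the mechanism.

\begin{exmp}\label{ex}
Take $(K,L,N)=(4,2,2)$, for which \eqref{cutset} is $R^*(M)\geq2-3M$. Let $X$
be the broadcast for $\mathbf d=(1,2,1,2)$. Users $1$ and $3$ read disjoint
pairs of caches, and both decode $W_1$. Hence
\begin{align*}
4M&\geq H(Z_1,Z_2\mid X)+H(Z_3,Z_4\mid X)\\
&=H(Z_{[4]}\mid X)+I(Z_1,Z_2;Z_3,Z_4\mid X)\\
&\geq H(W_1,W_2\mid X)+H(W_1\mid X).
\end{align*}
Users $2$ and $4$ give the same inequality with $H(W_2\mid X)$ as the last
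term. Adding the two yields $8M\geq3H(W_1,W_2\mid X)\geq3(2-R)$, so
\[
R^*(M)\geq2-\tfrac83M .
\]
The ratio $8/3$ also has a coding interpretation. Suppose the caches held
$0,\ a,\ a+b,\ b$, where $a$ and $b$ are symbols of $W_1$ and $W_2$. Then every
user could recover its symbol while one cache is idle. Rotating the idle cache
delivers eight symbols, using three symbols per cache.
\end{exmp}

\begin{thm}[Nested demands]\label{nested}
Let $j$ be an integer with $0\leq j\leq N/w$, and put
$s_j=2^j(N-jw+w)-w$. If $K\geq Ns_j$, then for all $M\geq0$,
\begin{equation}\label{nestedeq}
R^*(M)\geq N-N\,\frac{s_j+w}{s_j}\,M .
\end{equation}
In particular, $R^*(M)\geq N-\lambda M$ if $K\geq Ns$.
\end{thm}
The proof is in Section~\ref{pf1}. The choice $j=0$ gives the cut-set bound,
and $j=\lfloor N/w\rfloor$ gives $s_j=s$. The next bound needs only a linear
number of users and also applies when $N<w$.

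\begin{thm}[Periodic demands]\label{periodic}
Write $w=(m-2)N+e$ with integers $m\geq2$ and $1\leq e\leq N$. If
$K\geq3N+L-3$, or if $N$ divides $K$, then for all $M\geq0$,
\begin{equation}\label{periodiceq}
R^*(M)\geq N-\Bigl(N+w-\frac{e(N-e)}{mN-e}\Bigr)M .
\end{equation}
\end{thm}
The proof is in Section~\ref{pf2}. Suppose $K\geq3N+L-3$ and $N$ does not
divide $w$, so that $e<N$. Then \eqref{periodiceq} exceeds \eqref{cutset} at
every $M>0$, and it exceeds Lemma~\ref{old} at all small $M>0$.

Our main result is that Theorem~\ref{nested} is exact at small memory.

\begin{thm}[Exact trade-off]\label{exact}
If $N\geq\frac52(L-1)$ and $K\geq Ns$, then
\[
R^*(M)=N-\lambda M\qquad\text{for }0\leq M\leq1/K .
\]
\end{thm}
The proof is in Section~\ref{pf3}. For example, if $L=2$, $N\geq3$,
$K\geq N(2^N-1)$ and $M\leq1/K$, then
\[
R^*(M)=N-\frac{N}{1-2^{-N}}\,M .
\]
As in \cite{CFL}, the interval in Theorem~\ref{exact} shrinks with $K$. The
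following scheme has no such restriction.

\begin{thm}\label{uniform}
Suppose $N\geq L-1$ or $N$ divides $L-1$. Put $\lambda_K=\lambda K/(K+w)$.
For every $K\geq L$ and $M\geq0$,
\[
R^*(M)\leq\frac{N}{1+\lambda_KM/N}.
\]
\end{thm}
The proof is in Section~\ref{pf4}. Combining it with Theorems~\ref{nested}
and~\ref{periodic} gives the following.

\begin{cor}\label{slope}
Suppose $N\geq L-1$ or $N$ divides $L-1$, and let $K\geq Ns$. For all $M\geq0$,
\[
\frac{\lambda M}{1+w/K+\lambda M/N}\leq N-R^*(M)\leq\lambda M .
\]
Hence $(N-R^*(M))/M\to\lambda$ as $K\to\infty$ and $M\to0$ in any manner. For
arbitrary fixed $N$ and $L$, this ratio tends to the cut-set value $N+L-1$ if
and only if $N$ divides $L-1$.
\end{cor}

With dedicated caches, the initial saving per unit of memory is $N$ \cite{CFL}.
The cut-set bound suggests that each further cache read by a user adds one to
this number. Since $s+w\geq w2^{N/w}$, the total increase for many users is in
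fact at most
\[
\lambda-N=\frac{Nw}{s}\leq\frac{N}{2^{N/w}-1}.
\]
Table~\ref{tab} lists some values.

\begin{table}[h]
\caption{Initial saving per unit of memory as $K\to\infty$}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$(L,N)$ & $s$ & Scheme \cite{CLK} & Optimum $\lambda$ & Bound \cite{NaR}\\
\hline
$(2,3)$ & 7 & 2 & 3.43 & 4\\
$(3,10)$ & 62 & 3 & 10.32 & 12\\
$(7,10)$ & 14 & 7 & 14.29 & 16\\
$(5,20)$ & 124 & 5 & 20.65 & 24\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{nested} and Theorem \ref{periodic}}
Each proof uses a single demand vector, with broadcast $X$. We write
\[
S=H(W_{[N]}\mid X)\geq N-R .
\]

\subsection{Proof of Theorem \ref{nested}}\label{pf1}
Put $t=N-jw$ and $n_i=t+iw$ for $0\leq i\leq j$. Given an ordering
$f_1,\dots,f_N$ of the files, define words by
\[
\omega_0=(f_1,\dots,f_t),\qquad
\omega_i=(\omega_{i-1},\,f_{n_{i-1}+1},\dots,f_{n_i},\,\omega_{i-1}).
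\]
The word $\omega_i$ contains exactly the files $f_1,\dots,f_{n_i}$, and its
length $\ell_i$ satisfies $\ell_i+w=2^i(t+w)$. In particular $\ell_j=s_j$.
Since $K\geq Ns_j$, we can choose a demand vector that contains $N$ copies of
$\omega_j$ side by side, one for each cyclic shift of the ordering
$1,\dots,N$.

Fix one ordering and let $h_i=H(W_{f_1},\dots,W_{f_{n_i}}\mid X)$. An
occurrence of $\omega_i$ starting at user $k$ is associated with the
$\ell_i+w$ caches starting at cache $k$. Call their contents $A$. For $i\geq1$,
the two copies of $\omega_{i-1}$ inside it are separated by $w$ users. They are
therefore associated with the two halves $A'$ and $A''$ of $A$. Together with
$X$, each half determines $W_{f_1},\dots,W_{f_{n_{i-1}}}$. Thus
$I(A';A''\mid X)\geq h_{i-1}$, that is,
\[
H(A\mid X)\leq H(A'\mid X)+H(A''\mid X)-h_{i-1}.
\]
An occurrence of $\omega_0$ has $H(A\mid X)\leq(t+w)M$, and an occurrence of
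$\omega_j$ has $H(A\mid X)\geq h_j$. Iterating gives
\begin{equation}\label{tree}
(s_j+w)M\geq h_j+\sum_{i=1}^{j}2^{j-i}h_{i-1}.
\end{equation}

Now average \eqref{tree} over the $N$ orderings. They all share the same $X$,
so by Lemma~\ref{window} the average of $h_i$ is at least $n_iS/N$. Also,
$\ell_0=n_0$ and $\ell_i-n_i=2(\ell_{i-1}-n_{i-1})+n_{i-1}$, which implies
\[
n_j+\sum_{i=1}^j2^{j-i}n_{i-1}=s_j .
\]
Hence $(s_j+w)M\geq s_jS/N\geq s_j(N-R)/N$, and \eqref{nestedeq} follows.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{periodic}}\label{pf2}
Let $d_k\equiv k\pmod N$ for $k\in[K]$. Under either hypothesis on $K$, this
congruence holds for all $k\leq(m+1)N-1$, and these are the only users we need.

Fix $a\in[0:N-1]$. For $i\in[2m-1]$, let $C_i$ be the contents of the $N$
caches starting at $a+(i-1)N+1$. Let $T$ be the set of files
$a+1,\dots,a+N-e$, modulo $N$. For each $i\in[m]$, consider the users from
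$a+(i-1)N+1$ onwards. The first $N-e$ of them read only
$C_{[i:i+m-2]}$, and they request the files in $T$. The first $N$ of them read
only $C_{[i:i+m-1]}$, and they request all the files.

Write $g(\cdot)=H(\cdot\mid X,W_T)$ and $\Delta=g(W_{[N]})$. The two
observations give
\begin{align*}
g(C_{[i:i+m-2]})&\leq\kappa\triangleq(m-1)NM-H(W_T\mid X),\\
g(C_{[i:i+m-1]})&=\Delta .
\end{align*}
So $g(C_{i+m-1}\mid C_{[i:i+m-2]})\geq\Delta-\kappa$. By the chain rule, and
because removing conditioning cannot decrease entropy,
\[
\Delta=\sum_{i=1}^m g(C_{i+m-1}\mid C_{[m:i+m-2]})\geq m(\Delta-\kappa).
\]
Substituting $\Delta=S-H(W_T\mid X)$, we obtain
\[
m(m-1)NM\geq(m-1)S+H(W_T\mid X).
\]
Average over $a$. By Lemma~\ref{window}, the right side becomes at least
$(m-e/N)S$. Therefore
\[
N-R\leq\frac{m(m-1)N^2}{mN-e}\,M
=\Bigl(N+w-\frac{e(N-e)}{mN-e}\Bigr)M ,
\]
as claimed. \hfill$\blacksquare$

\section{Proof of Theorem \ref{exact} and Theorem \ref{uniform}}
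We first design cache contents that are allowed to depend on the demands, as at
the end of Example~\ref{ex}. We then show that the broadcast can turn a fixed
placement into those contents. All finite fields below have characteristic two.

\subsection{Cache Codes}
\begin{defn}
A \emph{cache code} for $\mathbf d$ is a linear map from messages
$\mathbf a_n\in\F^{k_n}$, $n\in[N]$, to vectors $Y_i\in\F^c$, $i\in[K]$, such
that $Y_{\mathcal L_k}$ determines $\mathbf a_{d_k}$ for every $k$. Its
\emph{gain} is $\sum_nk_n/c$. It is \emph{balanced} if all $k_n$ are equal.
\end{defn}

In the next two lemmas, the codes for different demands are over the same
field. By repeating codes, we may assume that they have the same $c$.

\begin{lem}\label{placeA}
Suppose $\mu\leq K$, and every demand vector that requests all the files has a
cache code of gain at least $\mu$. Then $R^*(M)\leq N-\mu M$ for $M\leq1/K$.
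\end{lem}
\begin{proof}
By memory sharing with $(0,N)$, it suffices to treat $M=1/K$. Split $W_n$ into
subfiles $W_{n,1},\dots,W_{n,K}\in\F^c$, and set $Z_i=\sum_nW_{n,i}$. If some
file is not requested, sending the others costs at most $N-1\leq N-\mu/K$.

Otherwise, write the cache code as
$(Y_1,\dots,Y_K)=\sum_n\phi_n(\mathbf a_n)$. Each
$\phi_n:\F^{k_n}\to\F^{Kc}$ is injective, because file $n$ is requested. Fix a
complement of its image, and decompose
$W_n=\phi_n(\mathbf a_n)+\mathbf e_n$ with $\mathbf e_n$ in that complement.
The server sends every $\mathbf e_n$, at rate
$\sum_n(Kc-k_n)/(Kc)\leq N-\mu/K$. Subtracting the $i$th blocks of the
$\mathbf e_n$ from $Z_i$ leaves $Y_i$. User $k$ thus recovers
$\mathbf a_{d_k}$, and then $W_{d_k}$.
\end{proof}

\begin{lem}\label{placeB}
If every demand vector has a balanced cache code of gain $\mu$, then
$R^*(M)\leq N/(1+\mu M/N)$ for all $M\geq0$.
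\end{lem}
The proof is in Appendix~\ref{appB}.

\subsection{The Main Construction}
A \emph{window} is a set of $w$ consecutive users. Call $\mathbf d$
\emph{spread} if, for every window, each file is requested by some user outside
that window.

\begin{lem}\label{code}
Suppose $N\geq w$ or $N$ divides $w$, and let $K>w$. Over every sufficiently
large $\F$, each spread demand vector has a balanced cache code with $k_n=s+w$
and $c=s$. Its gain is $\lambda$.
\end{lem}
\begin{proof}
Extend $\mathbf d$ periodically to all integers. For a finite interval $I$, let
$\nu(I)$ be the number of distinct files requested in $I$.

\emph{Step 1: Arcs.} By induction on length, declare an interval $I$ to be an
\emph{arc} if
\begin{equation}\label{arcdef}
|I|-\#\{\text{arcs strictly contained in }I\}>y(\nu(I)).
\end{equation}
Put $r(I)=|I|-\#\{\text{arcs contained in }I\}$. The set of arcs is invariant
under translation by $K$, and it has four properties.
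\begin{itemize}
\item[(A1)] $r(I)\leq y(\nu(I))$, with equality for arcs and for single users.
\item[(A2)] The file requested at either end of an arc is requested again
within that arc.
\item[(A3)] Each user starts exactly one arc and ends exactly one arc.
\item[(A4)] Exactly $s+w$ arcs meet each window.
\end{itemize}

A single user is not an arc, since $y(1)=1$. Let $I=[a:b]$ and $I'=[a+1:b]$,
and assume (A1) for shorter intervals. The left side of \eqref{arcdef} equals
$r(I')+1$ minus the number of shorter arcs that start at $a$. Moreover,
$r(I')\leq y(\nu(I'))\leq y(\nu(I))$. So if $I$ is an arc, then no shorter arc
starts at $a$, $\nu(I')=\nu(I)$, and $r(I)=y(\nu(I))$. The same argument
applies at $b$. This proves (A1) and (A2), and shows that a user starts at most
one arc and ends at most one. If some user started none, the same would hold
for all its translates, and $r$ would be unbounded. This contradicts
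$r(I)\leq s$. The argument for ends is identical, so (A3) holds.

The number $r([a:b])$ counts the users of $[a:b]$ whose arc ends after $b$.
Letting $a\to-\infty$ shows that at most $s$ arcs contain both $b$ and $b+1$.
By (A3), the number of such arcs does not depend on $b$. Take a minimal
interval in which all files are requested. Its first file is not repeated in
it, so by (A2) the arc $\alpha$ starting at its first user contains it. Then
$r(\alpha)=s$, so the number is exactly $s$. Adding the $w$ arcs that start in
a window gives (A4).

\emph{Step 2: Equations.} Attach a variable $z_u\in\F^{s+w}$ to every integer
$u$. For each arc $\alpha$, impose $w$ equations of the form
\begin{equation}\label{eqs}
\sum_{u\in\alpha}\langle \mathbf c_u,z_u\rangle=0,\quad\text{where}
\sum_{u\in\alpha:\,d_u=n}\mathbf c_u=0\ \text{ for all }n .
\end{equation}
The coefficients are chosen for one arc in each translation class and then
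repeated with period $K$. Whatever the messages
$\mathbf a_n\in\F^{s+w}$, the sequence $\chi_u=\mathbf a_{d_u}$ solves all the
equations. We claim that the coefficients can be chosen with two properties.
\begin{itemize}
\item[(P1)] The equations of the arc ending at $p$ have rank $w$ in the
variable $z_p$, for every $p$.
\item[(P2)] For every window $I$, the equations of the arcs meeting $I$ form a
square invertible system in the variables $z_I$.
\end{itemize}
By periodicity these are finitely many conditions, each implied by the
nonvanishing of a determinant. Over a large field it therefore suffices to meet
each of them separately. By (A2), the coefficient of $z_p$ in (P1) is
unconstrained, so (P1) can be met.

For (P2), the system is square by (A4). Call a pair $u<u'$ a \emph{link} if $u$
and $u'$ are consecutive requests of the same file. Let
$V_\alpha\subseteq\F^I$ be spanned by the restrictions to $I$ of the vectors
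$e_{u'}-e_u$, over the links contained in $\alpha$, where $e_u$ denotes a unit
vector. The restriction of \eqref{eqs} to $z_I$ ranges over
$V_\alpha\otimes\F^{s+w}$.

Several translates of one arc may meet $I$, and they share their coefficients.
Their restrictions can nevertheless be prescribed independently. Indeed, these
are the restrictions of a single equation on $\alpha$ to different translates
of $I$. The constraint in \eqref{eqs} for file $n$ could couple them only if
$\alpha$ contained requests of $n$ in two translates of $I$, and none outside
the translates. Then $n$ would not be requested between two consecutive
translates of $I$, which is impossible because $\mathbf d$ is spread.

By Lemma~\ref{rado}, (P2) can thus be met provided that every set $\A$ of arcs
meeting $I$ satisfies
\begin{equation}\label{hall}
w\,|\A|\leq(s+w)\dim\sum_{\alpha\in\A}V_\alpha .
\end{equation}
This inequality is proved in Appendix~\ref{appA}.

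\emph{Step 3: The code.} Let $E_p$ be the set of values $z_p$ that satisfy the
equations of the arc ending at $p$ when all earlier variables are zero. By
(P1), $\dim E_p=s$. By (P2) for the window $[p+1:p+w]$, each $\xi\in E_p$
extends uniquely to a solution $G_p(\xi)$ that is supported on $[p:p+w]$ and
has value $\xi$ at $p$. The maps $G_p$ are linear and periodic in $p$.

By (P2) again, there is a unique solution $\chi^+$ that vanishes for $u\leq-w$
and agrees with $\chi$ for $u\geq1$. The sequence
$\psi_u=\chi^+_u-\chi^+_{u-K}$ is a solution supported on $[1-w:K]$, and the
sum of its translates by multiples of $K$ is $\chi$.

Process $p=1-w,\dots,K-w$ in order, starting with $\psi$. At step $p$ the
current solution vanishes before $p$, so its value $\xi_p$ at $p$ lies in
$E_p$. Subtract $G_p(\xi_p)$. The final remainder is supported on the window
$[K-w+1:K]$, so it is zero by (P2). Extending $\xi_p$ periodically, we obtain
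\[
\mathbf a_{d_k}=\chi_k=\sum_{p=k-w}^{k}G_p(\xi_p)_k .
\]
Each $\xi_p$ is a linear function of the messages. Let $Y_{p+w}\in\F^s$ be its
coordinates in a basis of $E_p$. The last display expresses
$\mathbf a_{d_k}$ in terms of $Y_k,\dots,Y_{k+w}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}\label{pf3}
The converse is Theorem~\ref{nested}. Since $\lambda\leq2N\leq K$, by
Lemma~\ref{placeA} it suffices to find a cache code of gain at least $\lambda$
for each demand vector. Lemma~\ref{code} handles the spread vectors.

Otherwise, after a rotation, some file $x$ is requested only by users in
$[1:w]$. We give this file a longer message. Put $h=\lfloor w/2\rfloor+1$ and
$c=K+w$. First give every file $K$ message symbols. For each
$u\in[h:h+K-1]$, put $u-h$ of the symbols wanted by user $u$ in cache $u$, and
the other $K-(u-h)$ in cache $u+w$.

The $w$ caches $[h:h+w-1]$ now hold $w$ symbols each, and every other cache
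holds $K+w$. Each user in $[1:w]$ reads at least $h$ of these $w$ lightly
loaded caches. Fill their spare space with a $(w,h)$ MDS encoding of $hK$
further message symbols of file $x$. The resulting gain is $(N+h)/(1+w/K)$.

From \eqref{ydef}, $N\geq\frac52w$ implies $s\geq2N\geq5w$. Using $K\geq Ns$,
\[
\lambda\Bigl(1+\frac wK\Bigr)
\leq N+\frac{Nw}{s}+\frac ws\Bigl(1+\frac ws\Bigr)
\leq N+\frac w2+\frac6{25}<N+h .
\]
So the gain exceeds $\lambda$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{uniform}}\label{pf4}
Append $w+1$ copies of the word $(1,\dots,N)$ to $\mathbf d$. This gives a
spread demand vector on a longer cycle, to which Lemma~\ref{code} applies. In
that code, users $1,\dots,K$ need only $Y_1,\dots,Y_{K+w}$. Store each of these
$Y_i$ in cache $i$ modulo $K$ of the original network.

Repeat this with fresh messages for each of the $K$ choices of the first user.
Every message then has $K(s+w)$ symbols, and every cache holds $(K+w)s$. This
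is a balanced cache code of gain $\lambda_K$, and Lemma~\ref{placeB} completes
the proof. \hfill$\blacksquare$

\section{Conclusion}
For many users and small caches, the rate of the MACC network is governed by
nested repetitions in the demand vector. We determined it exactly for
$N\geq\frac52(L-1)$, $K\geq Ns$ and $M\leq1/K$, and to first order as
$K\to\infty$ and $M\to0$ whenever $N\geq L-1$ or $N$ divides $L-1$.

Three questions remain. The threshold $Ns$ is exponential in $N/(L-1)$, and for
fewer users we have bounds but no exact rate. When $N<L-1$ and $N$ does not
divide $L-1$, we do not know whether Theorem~\ref{periodic} is tight. We also
do not know whether $R^*(M)=N-\lambda M$ persists on an interval that is
independent of $K$.

\appendices
\section{Proof of Inequality \eqref{hall}}\label{appA}
Fix the window $I=[1:w]$ and a set $\A$ of arcs meeting it. Call a link
\emph{covered} if it is contained in an arc of $\A$. Consider the graph on the
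integers whose edges are the covered links. Call a component \emph{isolated} if
it is contained in $I$, and let $q$ be the number of isolated components.

The space $\sum_{\alpha\in\A}V_\alpha$ consists of the vectors in $\F^I$ whose
entries sum to zero on each isolated component. Its dimension is $w-q$. So we
must show that
\begin{equation}\label{goal}
|\A|\leq(s+w)(1-q/w).
\end{equation}

\emph{Case 1: $N\geq w$ and no arc of $\A$ contains $I$.} Every arc of $\A$
then has an end in $I$. By (A2), the first user of an isolated component does
not end an arc of $\A$, and its last user does not start one. By (A3),
$|\A|\leq2(w-q)$. This implies \eqref{goal}, because $s\geq w$.

\emph{Case 2: $N\geq w$ and some arc of $\A$ contains $I$.} Let
$\beta_1,\dots,\beta_p$ be the arcs of $\A$ that are maximal under inclusion,
ordered from left to right. Put $\gamma_j=\beta_j\cap\beta_{j+1}$ for
$1\leq j<p$. Let $\gamma_0$ be the part of $\beta_1$ to the left of $I$, and
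$\gamma_p$ the part of $\beta_p$ to the right of $I$.

Give a nonempty interval the weight
\[
\#\{j:\text{it lies in }\beta_j\}-\#\{j:\text{it lies in }\gamma_j\}.
\]
The indices $j$ for which it lies in $\beta_j$ are consecutive. Hence the
weight is always nonnegative, every arc of $\A$ has weight one, and a single
user has weight one or zero according as it belongs to $I$ or not. Summing the
weights over all arcs and over all users, and using (A1), gives
\begin{align}
|\A|&\leq w+\sum_{j=0}^pr(\gamma_j)-\sum_{j=1}^pr(\beta_j)\notag\\
&\leq w+\sum_{j=0}^py(\nu(\gamma_j))-\sum_{j=1}^py(\nu(\beta_j)).\label{zig}
\end{align}
Choose $i$ with $\beta_i\supseteq I$, and put $n=\nu(\beta_i)$. The right side
of \eqref{zig} equals $w+y(n)-U-U'$, where
\begin{align*}
U&=\sum_{j=1}^{i}\bigl[y(\nu(\beta_j))-y(\nu(\gamma_{j-1}))\bigr],\\
U'&=\sum_{j=i}^{p}\bigl[y(\nu(\beta_j))-y(\nu(\gamma_j))\bigr].
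\end{align*}

Since $\beta_i$ covers every link inside $I$, the isolated components belong to
distinct files, and $q\leq n$. Take one of them, with file $x$, and let
$\beta_j$ be the first maximal arc that meets it. Then $j\leq i$. All requests
of $x$ in $\beta_j$ belong to this component, so $\gamma_{j-1}$ contains no
request of $x$. It follows that
\[
\sum_{j=1}^{i}\bigl[\nu(\beta_j)-\nu(\gamma_{j-1})\bigr]\geq q .
\]

View $\nu(\gamma_0),\nu(\beta_1),\nu(\gamma_1),\dots,\nu(\beta_i)$ as a walk
with unit steps. It ends at $n$ and makes at least $q$ upward steps. The sum
$U$ charges $y(l+1)-y(l)$ for each upward step from level $l$. If the lowest
level visited is $l_0$, then the walk steps up from each of
$l_0,\dots,n-1$, and its other upward steps start at levels at least $l_0$.
As the charges are nondecreasing in $l$, we get $U\geq y(n)-y(n-q)$. By
symmetry the same bound holds for $U'$. With $\bar y=y+w$, this gives
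\begin{equation}\label{peak}
|\A|\leq2\bar y(n-q)-\bar y(n).
\end{equation}

If $n<w$, the right side of \eqref{peak} is $w+n-2q\leq2(w-q)$, and we finish
as in Case 1. If $n\geq w$, then $\bar y(n-w)=\bar y(n)/2$, and convexity gives
$\bar y(n-q)\leq(1-\frac q{2w})\bar y(n)$. So
$|\A|\leq(1-q/w)\bar y(n)$. Since $\bar y(n)\leq s+w$, \eqref{goal} follows.

\emph{Case 3: $w=bN$ for an integer $b$.} Now $y(n)=n$ for $n\leq N$. An
interval $I'$ contains exactly $|I'|-\nu(I')$ links. So, by induction in
\eqref{arcdef}, the arcs are precisely the intervals spanned by links. There
are $w+N$ of them meeting $I$.

Call a file \emph{complete} if all its arcs meeting $I$ are covered, and let
$j$ be the number of incomplete files. An incomplete file with $t$ isolated
components has at least $t+1$ uncovered arcs meeting $I$. Therefore
\[
|\A|\leq w+N-q-j ,
\]
and \eqref{goal} will follow from $q\leq bj$.

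This is clear if no file has more than $b$ isolated components. Otherwise some
file has $b$ uncovered links inside $I$, and their interiors are disjoint. Each
of these interiors contains a request of every complete file. If it did not,
the link would lie inside a covered link of that file, and would itself be
covered. So the complete files have at least $b(N-j)$ requests in $I$. None of
these lies in an isolated component, whence $q\leq w-b(N-j)=bj$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{placeB}}\label{appB}
Since $R^*$ is nonincreasing and the claimed bound is continuous, we may take
$M=c/a$ with positive integers $c$ and $a$. Choose positive integers $b$ and
$r$ with $rc=abN/\mu$, such that $ab$ is a multiple of the message length of
the cache codes. By repetition, the codes then map $ab$ symbols per file to
$rc$ symbols per cache.

Let $\mathbf v_{i,l}$, for $i\in[K]$ and $l\in[c]$, be vectors of length $Na$
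whose entries are independent indeterminates. Let $\Kf$ be the field that they
generate over $\F$, and $\Kf_0$ the subfield generated over $\F$ by their
squares. The extension $\Kf/\Kf_0$ is finite. In characteristic two, the partial
derivative with respect to each indeterminate is a $\Kf_0$-linear map on $\Kf$.
A $\Kf$-linear combination $\partial$ of these derivatives obeys the Leibniz
rule, and it can be chosen to give arbitrary values to all the vectors
$\partial\mathbf v_{i,l}$ simultaneously. We first build a scheme over $\Kf_0$.

\emph{Placement.} A file consists of $b+r$ blocks in $\Kf^a$. Stacking
corresponding blocks of the $N$ files gives vectors
$B_1,\dots,B_b,B'_1,\dots,B'_r\in\Kf^{Na}$. Cache $i$ stores the inner product
of each of these with each $\mathbf v_{i,l}$. Its size is $c/a=M$.

\emph{Delivery.} Apply the cache code for $\mathbf d$ over $\Kf$, taking as
message $n$ the part of $B_1,\dots,B_b$ that belongs to file $n$. Write the
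$rc$ symbols intended for cache $i$ as
\[
Y_{i,l,j}=\sum_{t=1}^b\langle\mathbf y_{i,l,j,t},B_t\rangle,
\qquad l\in[c],\ j\in[r].
\]
Choose $\partial_{j,t}$ so that
$\partial_{j,t}\mathbf v_{i,l}=\mathbf y_{i,l,j,t}$ for all $i$ and $l$. With
the derivatives acting entrywise, the server sends
\[
X_j=B'_j+\sum_{t=1}^b\partial_{j,t}B_t,\qquad j\in[r].
\]
The rate is $Nr/(r+b)=N/(1+\mu M/N)$.

\emph{Decoding.} By the Leibniz rule,
\[
Y_{i,l,j}=\langle\mathbf v_{i,l},B'_j\rangle
+\sum_{t=1}^b\partial_{j,t}\langle\mathbf v_{i,l},B_t\rangle
-\langle\mathbf v_{i,l},X_j\rangle .
\]
The right side is computable from cache $i$ and the broadcast. User $k$ thus
obtains $Y_{\mathcal L_k}$, and decodes the part of $B_1,\dots,B_b$ that belongs
to $W_{d_k}$. The derivatives act entrywise, so this part and $X_j$ determine
the corresponding part of $B'_j$. The user now has all of $W_{d_k}$.

\emph{Passing to a finite field.} In a basis of $\Kf$ over $\Kf_0$, the
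placement, encoders and decoders are finitely many matrices over $\Kf_0$.
Correct decoding is a finite set of polynomial identities among their entries.
These entries generate a finitely generated $\F_2$-algebra, whose quotient by
any maximal ideal is a finite field. The identities and the matrix sizes are
preserved in the quotient. We obtain a scheme over a finite field with the same
memory and rate. \hfill$\blacksquare$

\end{document}
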